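# Large Initial Noise Exposes the Training Data in Decentralized Federated Learning via PDMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based decentralized federated learning masks local gradients by initializing its auxiliary variables at random. Yu et al. state that it never leaks more than centralized learning, and that it leaks least as the variance tends to infinity. We ask what this noise does to the points at which the gradients are evaluated. Under the primal-dual method of multipliers (PDMM), it drives the model along an undamped wave that carries the decision boundary across the training samples. For logistic regression, an eavesdropper then recovers individual samples by subtraction, even from coarsely rounded messages. We determine the limiting fraction of the dataset that leaks. It depends only on the graph and the node, and vanishes exactly when the Grover walk is periodic at that node. It equals $\sqrt{1-1/n}$ on the complete graph with $n\ge4$ nodes. Its average is at least $1-12/d_{\min}$ on every graph with a nonsingular adjacency matrix and minimum degree $d_{\min}$. We also give a convex problem with $v$ features on which centralized learning leaks $O(v^3)$ bits and noisy PDMM leaks $2^{\Omega(v)}$ bits.

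## I. Introduction

In federated learning (FL), several nodes train one model while keeping their data local [2]. Centralized FL (CFL) sends the local gradients to a server. Optimization-based decentralized FL (DFL) instead runs a solver such as ADMM or PDMM [3] over a graph. Its privacy rests on subspace perturbation [4]: the auxiliary variables start from secret random values of variance $\sigma^2$, and only their increments are sent in the clear.

Yu et al. [1] showed that an eavesdropper on this protocol learns differences of local gradients. Their Theorem 1 states that the privacy loss of DFL is at most that of CFL, and that it reaches its lower bound as $\sigma\to\infty$. The proof uses the same model trajectory for both protocols and for all $\sigma$. However, the noise also moves the model, and what a gradient reveals depends on where it is evaluated. We therefore ask: *where does the noise send the iterates, and how much do they then leak?*

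### A. Paper contribution

- *A reconstruction attack.* We define a number $p_i$ from the graph alone. With polynomial variance and polynomially many rounds, an eavesdropper recovers each sample of node $i$ with probability at least $p_i-\delta$ (Theorem 1).
- *The large-noise privacy loss.* We prove a matching upper bound, so $p_i$ is exactly the limiting fraction of the data entropy that leaks (Theorem 2). The comparison in [1] can consequently fail by an exponential factor (Corollary 1).
- *Topology and speed.* We characterize when $p_i=0$ and show that $p_i$ is typically close to one (Theorem 3). For Gaussian data, the loss grows at least linearly with the number of rounds, in an explicit range (Theorem 4).

### B. Outline and notation

Section II fixes the model and Section III describes the wave. Section IV contains the privacy analysis. Section V treats topology, speed and related work, and Section VI concludes. All proofs are in the appendices.

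The graph is connected and has $n\ge2$ nodes, with neighborhoods $\mathcal N_j$ and degrees $d_j$. We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm i$ for the imaginary unit. The letter $C$ denotes constants that depend only on the graph and may change from line to line.

## II. Preliminaries

### A. Learning task and centralized FL

Each node holds $m$ samples in $\mathbb R^u$ with labels in $\{0,1\}$. We fix an honest node $i$ with samples $X=(x_1,\dots,x_m)$ and labels $\ell_k$. Its convex loss has gradient

$$\nabla f_i(w)=\sum_{k=1}^m\big(\psi(x_k^\top w)-\ell_k\big)x_k, \tag{1}$$

and the other losses have the same form. The link $\psi$ is either the *logistic link* $1/(1+e^{-s})$, as in [1, Sec. VI], or the *clipped link* $\min\{1,\max\{0,\frac12+\frac s4\}\}$, which gives a modified Huber loss. Both satisfy

$$|\psi(s)-\mathbf 1[s>0]|\le 1/|s|. \tag{2}$$

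CFL runs gradient descent on $\frac1n\sum_jf_j$ and exposes every local gradient and every model.

### B. Decentralized FL

Let $B_{j|k}=-B_{k|j}=\pm1$, $\rho>0$ and $\theta\in(0,1]$. In rounds $t=0,\dots,T-1$, node $j$ solves (3) for $w_j^{(t)}$ and sends the increment in (4) to each neighbor $k$:

$$0=\nabla f_j(w_j^{(t)})+\sum_{k\in\mathcal N_j}B_{j|k}z_{j|k}^{(t)}+\rho d_jw_j^{(t)}, \tag{3}$$

$$z_{k|j}^{(t+1)}-z_{k|j}^{(t)}=Q_\epsilon\Big[\theta\big(z_{j|k}^{(t)}-z_{k|j}^{(t)}+2\rho B_{j|k}w_j^{(t)}\big)\Big]. \tag{4}$$

The choice $\theta=1$ is PDMM and $\theta=\frac12$ is ADMM. The initial values $z^{(0)}_{j|k}$ are independent $N(0,\sigma^2I_u)$ vectors, independent of the data and exchanged securely.

For $\epsilon=0$, the map $Q_\epsilon$ is the identity, and the protocol is Algorithm 1 of [1]. For $\epsilon>0$, it rounds each coordinate $s$ to $\epsilon\lfloor s/\epsilon+V\rfloor$, with a fresh uniform $V\in[0,1)$. Quantized increments are also used in [5]. Our lower bounds need only that each rounding error is at most $\epsilon$.

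### C. Threat model and privacy metric

As in [1], the adversary sees all increments and everything known to a possibly empty set of passively corrupt nodes. We call this view $\mathcal O_{\rm DFL}$ and its centralized counterpart $\mathcal O_{\rm CFL}$. The privacy loss is the mutual information $I(X;\mathcal O)$.

## III. DFL with large initial noise

Let $N$ be the normalized adjacency matrix, with entries $(d_jd_k)^{-1/2}$ on edges and zero elsewhere. Let $\cos\omega_1,\dots,\cos\omega_R$, with $\omega_r\in[0,\pi]$, be its distinct eigenvalues whose eigenspaces are not orthogonal to the coordinate vector $e_i$. Let $\mu_r>0$ be the squared norms of the corresponding projections of $e_i$, so that $\sum_r\mu_r=1$. The eigenvalue $1$ always occurs, and we put $\omega_1=0$.

We call a complex Gaussian *standard* if its real and imaginary parts are independent $N(0,1)$ variables. Let $K$ bound $\epsilon\sqrt u$ and all gradient norms $\|\nabla f_j(w)\|$.

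**Proposition 1.**

i) *If $\theta=1$, the messages on the edges at node $i$ determine, for all $s,t<T$, a vector $\hat D_{s,t}$ with*
$$\big\|\hat D_{s,t}-\big(\nabla f_i(w_i^{(t)})-\nabla f_i(w_i^{(s)})\big)\big\|_\infty\le d_i\epsilon .$$

ii) *If $\theta=1$ and some node is corrupt, the adversary knows each coordinate of $w_i^{(t)}$ to within $n\epsilon/\rho$.*

iii) *For every $\theta$, we have $\|\rho w_i^{(t)}-\sigma d_i^{-1/2}a_t\|\le3nK(t+1)$, where*
$$a_t=\sum_{r=1}^R\sqrt{\mu_r}\,\mathrm{Re}(\zeta_r\gamma_r^t),\qquad \gamma_r=1-\theta+\theta e^{\mathrm i\omega_r}. \tag{5}$$
*The vectors $\zeta_r\in\mathbb C^u$ have independent standard entries and are independent of the data.*

*Proof.* See Appendix A. ∎

For PDMM, all $|\gamma_r|=1$, so the wave $a_t$ does not decay. By (2), as $\sigma\to\infty$ the gradient of node $i$ in round $t$ approaches

$$G_t=\sum_k\big(\mathbf 1[x_k^\top a_t>0]-\ell_k\big)x_k. \tag{6}$$

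If only $x_k$ changes side between rounds $s$ and $t$, then $G_t-G_s=\pm x_k$.

For $\theta=1$, call a nonzero sample $x$ **swept** if the sequence $(\operatorname{sign}x^\top a_t)_{t\ge0}$ is not periodic. The law of $x^\top a_t/\|x\|$, as a process in $t$, depends on neither $x$ nor $u$. Hence

$$p_i=\Pr[x\text{ is swept}]$$

depends only on the graph and the node.

## IV. Privacy analysis

### A. Reconstruction by subtraction

Suppose that every sample has last coordinate $1$, which represents the bias. The attack uses a list of pairs of rounds chosen in advance. For each pair $(s,t)$, let $b$ be the last coordinate of $\hat D_{s,t}$. If $|b|>\frac12$, the attack outputs $\hat D_{s,t}/b$.

**Theorem 1 (Reconstruction).** *Let $\theta=1$, $\alpha,\delta\in(0,1]$, $\tau\in(0,\frac14]$ and $\epsilon\le\tau/(2d_i)$. Put $T_0=\lceil(2m/(\alpha\delta))^C\rceil$ and assume*

$$T\ge T_0,\qquad \sigma\ge T_0^3(K+\rho/\tau).$$

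*There is a list of pairs, depending only on the graph, $i$, $m$, $\alpha$ and $\delta$, with the following property. Let $x_1,\dots,x_m\in[-1,1]^u$ have last coordinate $1$, and let any two unequal ones make an angle whose sine is at least $\alpha$. Then, with probability at least $1-\delta$, every output is within $3\tau$ of a sample and every swept sample is within $3\tau$ of an output, in the norm $\|\cdot\|_\infty$.*

*Proof.* See Appendix B. ∎

The attack needs no corrupt node. The required rounding step $\epsilon$ does not shrink with $m$, and $m$ may be much larger than $u$.

### B. Privacy loss of DFL

In the *binary model*, $u=v+1\ge2$, and every sample consists of $v$ independent uniform signs followed by a $1$. Samples are independent, as are the labeled datasets of different nodes. Labels may depend on the local samples in any way. Thus $H(X)=mv$.

**Theorem 2 (Large-noise privacy loss).** *Consider the binary model with $\epsilon\le1/(8d_i)$.*

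i) *If $\theta=1$, $T\ge(2mu)^C$ and $\sigma\ge(2mu)^C(1+\rho)$, then*
$$I(X;\mathcal O_{\rm DFL})\ge p_i\,mv-m\log(m+1)-2 .$$

*Suppose in addition that $\epsilon>0$ or that the link is clipped. Then the following hold for every $T$.*

ii) *If $\theta=1$, then*
$$\limsup_{\sigma\to\infty}I(X;\mathcal O_{\rm DFL})\le p_i\,mv+Cu\log(2m+1).$$

iii) *If $\theta<1$, then, with $C_\theta$ depending only on the graph and $\theta$,*
$$\limsup_{\sigma\to\infty}I(X;\mathcal O_{\rm DFL})\le C_\theta\,u\log^2(2m+1).$$

*Proof.* See Appendix C. ∎

In particular, let $m\to\infty$ with $\log m=o(v)$. For every horizon $T\ge(2mu)^C$, the large-noise loss of PDMM is

$$(p_i+o(1))\,H(X),$$

whichever other nodes are corrupt. Any averaging $\theta<1$ reduces it to $o(H(X))$.

**Remark 1.** Part i) covers arbitrarily long runs, including runs to convergence. Parts ii) and iii) fix $T$ before letting $\sigma$ grow. They do not certify ADMM, or nodes with $p_i=0$, for runs whose length grows with $\sigma$.

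### C. Privacy gap between CFL and DFL

We now compare the protocols in exact arithmetic, as in [1]. Use the binary model with the clipped link, $\epsilon=0$, $\theta=1$ and $\rho\ge m$. Draw labels independently with $\Pr[\ell=1\mid x]=\psi(x^\top w^\circ)$, where $\|w^\circ\|\le1/(10n^2\sqrt u)$. Let CFL use a step size of at most $5/m$ and a data-independent start with $\|w^{(0)}\|\le1/\sqrt u$.

**Corollary 1 (Negative privacy gap).** *For every $T$, both CFL and DFL with $\sigma=0$ have privacy loss at most*

$$2u^2\log(2m+1)+Cu^3 .$$

*If $p_i>0$ and $m=\lfloor2^{p_iv/2}\rfloor$, this bound is $O(v^3)$. For the same data, DFL with $T$ and $\sigma$ as in Theorem 2 i) has privacy loss $2^{\Omega(v)}$.*

*Proof.* See Appendix D. ∎

**Remark 2.** Thus [1, Theorem 1] fails as a comparison of the two protocols as they are run, and infinite variance need not minimize the loss. The argument in [1] compares two observers of one common trajectory. Our results do not contradict its neural network experiments, which use small variances.

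## V. Topology and number of rounds

### A. Dependence on the graph

Call $\omega_r$ *rational* if $\omega_r/\pi\in\mathbb Q$, and let $\beta_i$ be the sum of $\mu_r$ over the rational frequencies. Appendix A shows that the linear part of PDMM is the Grover walk on the graph. The condition $\beta_i=1$ says exactly that this walk is periodic when started uniformly on the arcs at $i$.

**Theorem 3 (The leaked fraction).**

i) *We have $p_i=0$ if and only if $\beta_i=1$.*

ii) *We always have $p_i\ge1-3\beta_i$.*

iii) *If the adjacency matrix has nullity $\nu$, then*
$$\frac1n\sum_ip_i\ge1-\frac{3\nu}n-\frac{12}{d_{\min}}.$$

iv) *On the complete graph with $n\ge4$ nodes, $p_i=\sqrt{1-1/n}$.*

*Proof.* See Appendix E. ∎

Paths, cycles and complete bipartite graphs, including stars, have only rational frequencies. So the fraction is zero on a triangle and about $87\%$ on the complete graph with four nodes.

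An Erdős–Rényi graph with edge probability $c\ln n/n$, for fixed $c>1$, has with high probability a nonsingular adjacency matrix [19] and minimum degree of order $\ln n$. Its average leaked fraction is therefore $1-O(1/\ln n)$.

### B. Speed of the leakage

The exponent in Theorem 1 depends on the graph and may be large. Information leaks much sooner than that bound suggests. Assume $p_i>0$ and define

$$\kappa(q)=\sum_r\mu_r\cos(q\omega_r),\qquad \Lambda_T=\frac1{T-1}\sum_{q=1}^{T-1}\frac1{\sqrt{1-\kappa(q)^2}}.$$

Some frequency is irrational, so $\Lambda_T$ is finite.

**Theorem 4 (Linear growth).** *Let $\theta=1$, $\epsilon>0$ and $u\ge2$, and let some node be corrupt. Let the samples of node $i$ be independent $N(0,I_u)$ vectors. If $T\ge8$ and $m\ge10^3\Lambda_TT$, then*

$$\liminf_{\sigma\to\infty}I(X;\mathcal O_{\rm DFL})\ge\frac T6\Big(u\log\frac1{2d_i\epsilon}-\log m-\min(u,2n)\log(T+1)\Big)-1 .$$

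*Moreover, $\Lambda_T\le C\log T$ for infinitely many $T$.*

*Proof.* See Appendix F. ∎

For small $\epsilon$, each round therefore leaks a constant fraction of one sample's worth of bits. For infinitely many $m$, this continues for at least $m/(C\log m)$ rounds.

### C. Related work

The closest observation is due to Yu, Li, Heusdens and Kosta [6]. For median consensus with one scalar per node, they characterize privacy by whether an iterate ever hits that scalar. Their simulations show that a distant start can cause such a hit. Our attack handles whole datasets, needs no hit, and comes with a matching upper bound. The analyses and attacks in [7]–[10] concern averaging-based protocols.

Isolating a sample by subtracting gradients across a hyperplane is the idea behind the attacks in [11]–[13], and a similar idea extracts network weights in [14]. In those works, the attacker chooses the models or queries. Here the privacy mechanism supplies them. The passive attack SPEAR [15] exactly recovers small batches from the gradient of a ReLU network.

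França and Bento [16] related the spectrum of distributed ADMM to that of the random walk. The spectral calculation in Appendix A is Szegedy's [17]. Periodic Grover walks were studied in [18], and the use of algebraic integers is standard in that literature. To our knowledge, their connection with privacy is new.

## VI. Conclusions

The initial noise in PDMM masks the gradients, but it also moves the model across the training samples. In the large-noise limit, this exposes a fraction $p_i$ of the data, which is close to one on typical networks. DFL can therefore leak exponentially more than CFL. It remains open to determine the loss for deep networks, and for ADMM when the horizon grows with $\sigma$.

## References

[1] W. Yu, Q. Li, M. Lopuhaä-Zwakenberg, M. G. Christensen and R. Heusdens, "Provable privacy advantages of decentralized federated learning via distributed optimization," arXiv:2407.09324.

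[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, pp. 173–187, 2018.

[4] Q. Li, R. Heusdens and M. G. Christensen, "Privacy-preserving distributed optimization via subspace perturbation: A general framework," *IEEE Trans. Signal Process.*, vol. 68, pp. 5983–5996, 2020.

[5] Q. Li, R. Heusdens and M. G. Christensen, "Communication efficient privacy-preserving distributed optimization using adaptive differential quantization," *Signal Process.*, vol. 194, 2022.

[6] W. Yu, Q. Li, R. Heusdens and S. Kosta, "Optimal privacy-preserving distributed median consensus," arXiv:2503.10147.

[7] D. Pasquini, M. Raynal and C. Troncoso, "On the (in)security of peer-to-peer decentralized machine learning," *IEEE Symp. Secur. Privacy*, 2023.

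[8] C. Ji et al., "Re-evaluating privacy in centralized and decentralized learning: An information-theoretical and empirical study," arXiv:2409.14261.

[9] W. Yu, C. Ji, J. Bjerva and Q. Li, "When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning," arXiv:2609.08476.

[10] "Privacy leakage before exact recovery: Spatiotemporal mutual information bounds for decentralized federated learning," arXiv:2612.45970.

[11] L. Fowl et al., "Robbing the Fed: Directly obtaining private data in federated learning with modified models," arXiv:2110.13057.

[12] F. Diana, A. Nusser, C. Xu and G. Neglia, "Cutting through privacy: A hyperplane-based data reconstruction attack in federated learning," arXiv:2505.10264.

[13] F. Diana, C. Xu, A. Nusser and G. Neglia, "No more guessing: A verifiable gradient inversion attack in federated learning," arXiv:2604.15063.

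[14] S. Milli, L. Schmidt, A. Dragan and M. Hardt, "Model reconstruction from model explanations," *Conf. Fairness, Accountability, and Transparency*, 2019.

[15] D. I. Dimitrov et al., "SPEAR: Exact gradient inversion of batches in federated learning," arXiv:2403.03945.

[16] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889.

[17] M. Szegedy, "Quantum speed-up of Markov chain based algorithms," *FOCS*, 2004.

[18] Y. Higuchi, N. Konno, I. Sato and E. Segawa, "Periodicity of the discrete-time quantum walk on a finite graph," *Interdiscip. Inf. Sci.*, vol. 23, 2017.

[19] K. Costello and V. Vu, "The rank of random graphs," *Random Struct. Algorithms*, vol. 33, pp. 269–285, 2008.

[20] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *J. Reine Angew. Math.*, vol. 442, pp. 19–62, 1993.

## Appendix A. Proof of Proposition 1

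Put $y_{j|k}=-B_{j|k}z_{j|k}/\rho$. Then (3) and (4) become

$$w_j^{(t)}=\frac1{d_j}\sum_{k\in\mathcal N_j}y_{j|k}^{(t)}-\frac{\nabla f_j(w_j^{(t)})}{\rho d_j},\qquad y_{k|j}^{(t+1)}=(1-\theta)y_{k|j}^{(t)}+\theta\big(2w_j^{(t)}-y_{j|k}^{(t)}\big)+e_{k|j}^{(t)}, \tag{7}$$

where the rounding errors satisfy $\|e_{k|j}^{(t)}\|_\infty\le\epsilon/\rho$.

i) For $\theta=1$, summing over the neighbors of $i$ gives

$$\nabla f_i(w_i^{(t)})=\frac\rho2\sum_{k\in\mathcal N_i}\big(y_{i|k}^{(t)}-y_{k|i}^{(t+1)}+e_{k|i}^{(t)}\big).$$

Every difference $y^{(t)}-y^{(s)}$ is a sum of observed increments. Subtract the identities for $s$ and $t$ and drop the errors to obtain $\hat D_{s,t}$.

ii) Up to two rounding errors, the increments of $y_{k|j}$ and $y_{j|k}$ differ by $2(w_j^{(t)}-w_k^{(t)})$. Sum along a path from a corrupt node to $i$.

iii) Define $(\Gamma y)_j=d_j^{-1/2}\sum_ky_{j|k}$ and $(Jy)_{j|k}=y_{k|j}$. Then $\Gamma\Gamma^\top=I$ and $\Gamma J\Gamma^\top=N$. The Grover walk is the orthogonal matrix $U=J(2\Gamma^\top\Gamma-I)$. With $M=(1-\theta)I+\theta U$, equation (7) gives

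$$\|y^{(t+1)}-My^{(t)}\|\le(2\sqrt n\,K+n\epsilon\sqrt u)/\rho\le3nK/\rho .$$

Since $\|M\|\le1$, we get $\|y^{(t)}-M^ty^{(0)}\|\le3nKt/\rho$. The stated bound follows for $a_t=(\rho/\sigma)\,q^\top M^ty^{(0)}$, where $q=\Gamma^\top e_i$ is a unit vector.

Direct multiplication gives $(U+U^{-1})\Gamma^\top=2\Gamma^\top N$. As $U$ and $q$ are real, the spectral measure of $U$ at $q$ is therefore $\sum_r\frac{\mu_r}2(\delta_{e^{\mathrm i\omega_r}}+\delta_{e^{-\mathrm i\omega_r}})$. The coordinates of $a_t$ are thus independent centered Gaussian processes with covariance

$$q^\top M^t(M^s)^\top q=\sum_r\mu_r\mathrm{Re}(\gamma_r^t\bar\gamma_r^s).$$

This is the covariance of (5), so (5) holds after enlarging the probability space if necessary. ∎

## Appendix B. Proof of Theorem 1

Let $\omega=(\omega_1,\dots,\omega_R)$. Let $\mathcal H$ be the closure of $\{t\omega:t\ge0\}$ in $(\mathbb R/2\pi\mathbb Z)^R$, with the maximum distance. It is a closed subgroup. It has finitely many components, say $L$, and these are cosets of a subtorus $\mathcal H_0$. For a sample $x$, put $\xi_r=x^\top\zeta_r/\|x\|$ and

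$$F_x(\vartheta)=\sum_r\sqrt{\mu_r}\,\mathrm{Re}(\xi_re^{\mathrm i\vartheta_r}),\qquad\text{so that}\qquad F_x(t\omega)=x^\top a_t/\|x\|.$$

**Lemma 1.** *Almost surely, $x$ is swept if and only if $F_x$ takes both signs on some component of $\mathcal H$. Otherwise its sign sequence has period $L$.*

*Proof.* Almost surely, no $F_x(t\omega)$ vanishes. The component of $t\omega$ depends only on $t\bmod L$. Hence the signs have period $L$ if no component carries both signs.

Conversely, suppose that they have period $q$. Multiplication by $q$ maps $\mathcal H_0$ onto itself, so $\{(t+qLs)\omega:s\ge0\}$ is dense in the component of $t\omega$. The sign is constant on this set, so $F_x$ cannot take both signs on that component. ∎

**Lemma 2.** *For $0<h\le\frac12$, every point of $\mathcal H$ is within $h$ of some $t\omega$ with $0\le t<h^{-C}$.*

*Proof.* We use Baker's theorem [20] in the following form. For fixed nonzero algebraic numbers $\alpha_1,\dots,\alpha_R$, there is $C_1$ such that, for all $B\ge1$ and integers $|b_r|\le B$, the number $|\prod_r\alpha_r^{b_r}-1|$ is zero or at least $(2B)^{-C_1}$. It applies to $\alpha_r=e^{\mathrm i\omega_r}$, because $\cos\omega_r$ is algebraic.

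Fix $\vartheta\in\mathcal H$ and a positive integer $B$, and expand

$$\Psi(\varphi)=\prod_r\cos^{2B}\frac{\varphi_r-\vartheta_r}2=\sum_{\|b\|_\infty\le B}c_b\,e^{\mathrm ib\cdot(\varphi-\vartheta)}.$$

Here $c_b\ge0$, $\sum_bc_b=1$ and $c_0\ge(2B+1)^{-R}$. Average $\Psi(t\omega)$ over $0\le t<T_1=\lceil4(2B+1)^{R+C_1}\rceil$.

If $e^{\mathrm ib\cdot\omega}=1$, then also $e^{\mathrm ib\cdot\vartheta}=1$. These terms contribute at least $c_0$. The others are geometric sums and contribute at most $2(2B)^{C_1}/T_1$ in absolute value. So the average is at least $\frac12(2B+1)^{-R}$.

If no $t\omega$ with $t<T_1$ were within $h$ of $\vartheta$, the average would be at most $e^{-Bh^2/4}$. This is a contradiction for $B=\lceil Ch^{-3}\rceil$ with $C$ large. ∎

*The list.* Let $0<h\le\eta\le\frac13$. In each component, choose a base point and an $\eta$-net of at most $C\eta^{-R}$ points. Join each net point to the base point by a path of length at most $C$, and divide the paths into steps of length at most $h$. Assign to each division point a round given by Lemma 2, and list the pairs of rounds of consecutive points.

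There are at most $C\eta^{-R}/h$ pairs. For each pair $(s,t)$, the points $s\omega$ and $t\omega$ are within $3h$ of each other.

*Every swept sample changes side in some pair.* On $\mathcal H$, the function $F_x$ has Lipschitz constant $\lambda=\sum_{r\ge2}\sqrt{\mu_r}|\xi_r|$, and $\mathbb E\lambda\le C$. Suppose that its maximum on a component exceeds $2\eta\lambda$ and its minimum there is below $-2\eta\lambda$. Then the rounds assigned to that component see both signs. They are connected by listed pairs, so $x$ changes side in one of these pairs.

The term $r=1$ of $F_x$ is an independent $N(0,\mu_1)$ constant on $\mathcal H$. Conditioning on the other terms shows that the maximum lies in $(0,2\eta\lambda]$ with probability at most $C\eta$. The same holds for minus the minimum. By Lemma 1, some swept sample is missed with probability at most $Cm\eta$.

*No two unequal samples change side in the same pair.* For a listed pair, put $\bar a=(a_s+a_t)/2$ and $\tilde a=(a_s-a_t)/2$. These are independent isotropic Gaussians. Since $\sum_r\mu_r\cos((s-t)\omega_r)\ge1-9h^2/2$, their coordinate variances are at least $\frac12$ and at most $9h^2/4$, respectively.

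A unit vector $x$ changes side only if $|x^\top\bar a|\le|x^\top\tilde a|$. For two unequal samples, normalized to unit vectors $x$ and $x'$, the density of $(x^\top\bar a,x'^\top\bar a)$ is at most $1/(\pi\alpha)$. Both therefore change side with probability at most

$$\frac4{\pi\alpha}\,\mathbb E\,|x^\top\tilde a|\,|x'^\top\tilde a|\le\frac{3h^2}\alpha .$$

The sum over all listed pairs and all pairs of samples is at most $Cm^2\eta^{-R}h/\alpha$.

Take $\eta=\delta/(Cm)$ and $h=\alpha\delta\eta^R/(Cm^2)$, with $C$ large. Each of the two failure probabilities is then at most $\delta/3$. All listed rounds are below $T_0$ if the exponent in $T_0$ is large enough.

*Decoding.* With probability at least $1-\delta/3$, we have $|F_{x_k}(t\omega)|\ge\delta/(3mT_0)$ for all $k$ and all $t<T_0$. After increasing the exponent again, the hypothesis on $\sigma$ gives

$$\frac{\sigma\delta}{3mT_0\sqrt{d_i}}\ge3nKT_0+\frac{4m\rho}\tau .$$

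By Proposition 1 iii) and $\|x_k\|\ge1$, each $x_k^\top w_i^{(t)}$ then has the sign of $x_k^\top a_t$ and modulus at least $4m/\tau$. By (2), each gradient is within $\tau/4$ of $G_t$ in every coordinate. Hence $\|\hat D_{s,t}-(G_t-G_s)\|_\infty\le\tau$.

If no sample changes side, then $G_t=G_s$ and there is no output. Otherwise $G_t-G_s=cx$, where $x$ is the sample that changes side and $|c|\ge1$ is its multiplicity. The attack then produces an output within $2\tau/(1-\tau)\le3\tau$ of $x$. ∎

## Appendix C. Proof of Theorem 2

i) Unequal binary samples make an angle with $|\cos|\le1-2/u$. Apply Theorem 1 with $\alpha=u^{-1/2}$, $\tau=\frac14$, $\delta=1/(mv)$ and $K=m\sqrt u$, and take the signs of the outputs. On success, this gives a set of at most $m$ vectors that contains every swept sample.

Given the view, encode $X$ as follows. One bit indicates success. On failure, write all of $X$. On success, give for each sample its position in the set or a symbol for its absence, and write the absent samples in full. The expected length bounds the conditional entropy:

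$$H(X\mid\mathcal O_{\rm DFL})\le1+\delta mv+m\log(m+1)+(1-p_i)mv .$$

This proves i).

For the upper bounds, let $Y$ consist of the initial values, the $\zeta_r$, the rounding variables and the datasets of the other nodes. It is independent of $X$. Consider a second run with the same $Y$, in which node $i$ uses $G_t$ in place of its gradient in (7). Its view $\tilde{\mathcal O}$ is a function of $Y$ and $G=(G_t)_{t<T}$.

By Proposition 1 iii) and (2), $\mathbb E\|\nabla f_i(w_i^{(t)})-G_t\|\to0$ as $\sigma\to\infty$. For the clipped link, the two vectors are equal with probability tending to one. For $\epsilon>0$, two numbers $s,s'$ rounded with the same fresh variable give different results with probability at most $|s-s'|/\epsilon$.

In either case, induction over the $T$ rounds shows that the event $E=\{\mathcal O_{\rm DFL}\ne\tilde{\mathcal O}\}$ has probability tending to zero. Therefore

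$$I(X;\mathcal O_{\rm DFL})\le I(X;\tilde{\mathcal O})+H(\mathbf 1_E)+mv\Pr[E]\le H(G\mid Y)+o(1).$$

It remains to encode $G$ given $Y$. A sum of the samples with coefficients in $\{0,\pm1\}$ costs at most $u\log(2m+1)$ bits.

ii) Write the number of swept samples and their values, at an expected cost of $\log(m+1)+p_imv$ bits. Then write $\sum_k\ell_kx_k$. Finally, for each residue modulo $L$, write the sum of the unswept samples that have positive sign at that residue. By Lemma 1, these data determine $G$.

iii) Choose $\gamma\in(0,1)$ with $|\gamma_r|\le\gamma$ for all $r\ge2$, and put $a_\infty=\sqrt{\mu_1}\,\mathrm{Re}\,\zeta_1$. For a unit vector $x$, the variable $x^\top(a_t-a_\infty)$ is independent of $x^\top a_\infty$ and has standard deviation at most $\gamma^t$. So the signs of $x^\top a_t$ and $x^\top a_\infty$ differ with probability at most $\gamma^t/\sqrt{\mu_1}$.

For some $t_0\le C_\theta\log(2m+1)$, the expected number of samples with such a difference at any $t\ge t_0$ is at most one. Write the number and values of these samples, the vectors $G_t$ for $t<t_0$, and the vector (6) evaluated at $a_\infty$. These determine $G$ at the stated cost. ∎

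## Appendix D. Proof of Corollary 1

Put $c=1/(10n^2)$. For node $j$, let $\Sigma_j$ and $b_j$ be the sample means of $xx^\top$ and $(\frac12-\ell)x$. On the ball $\mathcal B=\{\|w\|\le2/\sqrt u\}$, we have

$$\nabla f_j(w)=m(b_j+\Sigma_jw/4). \tag{8}$$

Let $\mathcal A$ be the event that $\|\Sigma_j-I\|\le\frac12$ and $\|b_j\|\le c/\sqrt u$ for all $j$. Since $\mathbb E\|\Sigma_j-I\|_F^2\le u^2/m$ and $\mathbb E\|b_j+w^\circ/4\|^2\le u/(4m)$, Markov's inequality gives $\Pr[\mathcal A^c]\le Cu^2/m$.

On $\mathcal A$, the point $w^*=-4(\sum_j\Sigma_j)^{-1}\sum_jb_j$ satisfies

$$\|w^*\|\le8c/\sqrt u,\qquad\sum_j\nabla f_j(w^*)=0,\qquad\|\nabla f_j(w^*)\|\le4cm/\sqrt u .$$

We show that, on $\mathcal A$, both runs stay in $\mathcal B$.

For CFL, (8) and the step size bound show that a step from a point of $\mathcal B$ does not increase the distance to $w^*$. By induction, $\|w^{(t)}\|\le\|w^{(0)}\|+2\|w^*\|\le2/\sqrt u$.

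For DFL, choose a flow $\varphi_{j|k}=-\varphi_{k|j}$ on a spanning tree with $\sum_k\varphi_{j|k}=\nabla f_j(w^*)/\rho$. Each entry has norm at most $4cn/\sqrt u$. Then $y^*_{j|k}=w^*+\varphi_{j|k}$ is a fixed point of (7). Write $\Delta$ for deviations from this fixed point. By (7) and convexity,

$$\sum_k\|2\Delta w_j-\Delta y_{j|k}\|^2=\sum_k\|\Delta y_{j|k}\|^2-\frac4\rho\,\Delta w_j^\top\Delta(\nabla f_j)\le\sum_k\|\Delta y_{j|k}\|^2 .$$

Thus $\|\Delta y\|$ does not increase, and the triangle inequality gives $\|\Delta w_j\|\le\|\Delta y\|$. Since $y^{(0)}=0$,

$$\|w_j^{(t)}\|\le\|w^*\|+\|y^*\|\le\big(8+n(8+4n)\big)c/\sqrt u\le1/\sqrt u .$$

On $\mathcal A$, either view is therefore a function of $(\Sigma_i,b_i)$, the other datasets and the initialization. These variables also determine whether $\mathcal A$ holds. Hence the loss is at most

$$H(\Sigma_i,b_i)+mv\Pr[\mathcal A^c]\le2u^2\log(2m+1)+Cu^3 .$$

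For $m=\lfloor2^{p_iv/2}\rfloor$, Theorem 2 i) gives the lower bound $m(p_iv/2-1)-2$. ∎

## Appendix E. Proof of Theorem 3

i) and ii). If $\beta_i=1$, then $a_t$ is periodic and $p_i=0$. Assume $\beta_i<1$.

The coordinate $\vartheta_r$ vanishes identically on $\mathcal H_0$ exactly when $\omega_r$ is rational. The tangent space of $\mathcal H_0$ is spanned by integer vectors. So it contains an integer vector $b$ with $b_r\ne0$ for every irrational $\omega_r$. On the circle $\phi\mapsto\phi b$ in $\mathcal H_0$,

$$F_x(\phi b)=c+\mathrm{Re}\,P(e^{\mathrm i\phi}),\qquad P(z)=\sum_{b_r\ne0}\sqrt{\mu_r}\,\xi_r'z^{|b_r|}.$$

Here $\xi'_r$ is $\xi_r$ or its conjugate, and $c\sim N(0,\beta_i)$ is independent of $P$. Each $P(e^{\mathrm i\phi})$ has planar density at most $1/(2\pi(1-\beta_i))$.

Condition on $c$, and assume $c>0$ by symmetry. If $x$ is not swept, then $F_x\ge0$ on the circle, because its mean there is $c$. By the maximum principle, $\mathrm{Re}(2c+P)\ge c$ on the closed unit disc. The mean value property of $(2c+P)^{-4}$ now gives

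$$\mathbf 1[x\text{ not swept}]\le\frac{(2c)^4}{2\pi}\int_0^{2\pi}\frac{\mathbf 1[\mathrm{Re}(2c+P(e^{\mathrm i\phi}))\ge c]}{|2c+P(e^{\mathrm i\phi})|^4}\,d\phi .$$

The area integral of $|z|^{-4}$ over $\mathrm{Re}\,z\ge c$ is $\pi/(4c^2)$. Taking expectations yields

$$\Pr[x\text{ not swept}\mid c]\le\frac{2c^2}{1-\beta_i}.$$

This is below one for small $c$, so $p_i>0$. Averaging over $c$ gives $1-p_i\le2\beta_i/(1-\beta_i)$. This proves ii) when $\beta_i\le\frac13$, and ii) is trivial otherwise.

iii) The sum $\sum_i\beta_i$ counts, with multiplicity, the eigenvalues of $N$ in $\cos(\pi\mathbb Q)$. Exactly $\nu$ of them are zero. Call the others $\lambda_1,\dots,\lambda_k$.

The matrix $N$ is similar to the random walk matrix, which is rational. So the numbers $2\lambda_j$ form a Galois-invariant multiset of nonzero algebraic integers, and their product is a nonzero integer. The AM–GM inequality gives

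$$k\le\sum_j(2\lambda_j)^2\le4\operatorname{tr}N^2\le4n/d_{\min}.$$

Now sum ii) over all nodes.

iv) The eigenvalues are $1$ and $-1/(n-1)$, with weights $1/n$ and $1-1/n$. For $n\ge4$, the number $2/(n-1)$ is not an algebraic integer, so $\omega_2$ is irrational. By Lemma 1, $x$ is swept exactly when $|\xi_2|>|Z|/\sqrt{n-1}$, where $Z=\mathrm{Re}\,\xi_1$. Hence

$$p_i=\mathbb E\,e^{-Z^2/(2(n-1))}=\sqrt{1-1/n}.\qquad∎$$

## Appendix F. Proof of Theorem 4

Write $a=(a_t)_{t<T}$ and $s(x)=(\operatorname{sign}x^\top a_t)_{t<T}$.

**Lemma 3.** *With probability at least $\frac23$, the vectors $s(x_1),\dots,s(x_m)$ span a space of dimension greater than $T/2$.*

*Proof.* Take an independent, uniformly random orthonormal pair $e,e'$, and put $x(\phi)=e\cos\phi+e'\sin\phi$. Each function $x(\phi)^\top a_t$ has one zero $\phi_t$ modulo $\pi$. These zeros are almost surely distinct and cut $\mathbb R/\pi\mathbb Z$ into $T$ arcs.

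The sign vectors of these arcs are defined up to sign. They form a basis of $\mathbb R^T$, because crossing $\phi_t$ changes only coordinate $t$. A subspace $W$ therefore contains at most $\dim W$ of them.

Let $h=1/(32T\Lambda_T)$, and let $Z$ count the pairs of zeros at distance at most $h$. At most $Z$ arcs have length at most $h$. Each $x(\phi)$ is uniform on the sphere. So, for $x\sim N(0,I_u)$ and every subspace $W$,

$$\Pr[s(x)\notin W\mid a]\ge\frac h\pi\big(T-\dim W-\mathbb E[Z\mid a]\big). \tag{9}$$

To bound $Z$, project $a_t$ and $a_{t+q}$ onto the plane of $e,e'$. The projections are standard planar Gaussians with correlation $\kappa(q)$. Let $b_\parallel$ and $b_\perp$ be the components of the second along and across the first. They are independent, with $b_\perp\sim N(0,1-\kappa(q)^2)$ and $\mathbb Eb_\parallel^2\le2$. The two zeros are within $h$ with probability

$$\Pr\big[|b_\perp|\le|b_\parallel|\tan h\big]\le\frac{2h}{\sqrt{1-\kappa(q)^2}}.$$

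Thus $\mathbb EZ\le2hT^2\Lambda_T=T/16$, and $\mathbb E[Z\mid a]\le T/4$ with probability at least $\frac34$.

Fix such an $a$. By (9), while the dimension is at most $T/2$, each new sample raises it with conditional probability at least $1/(128\pi\Lambda_T)$. A binomial variable with this success probability and $m$ trials has mean at least $2T$. By Chebyshev's inequality, it is at most $T/2$ with probability at most $8/(9T)\le\frac19$. Finally, $\frac34\cdot\frac89=\frac23$. ∎

By Proposition 1, the adversary has estimates $\hat a_t$ that converge to $a_t$ in probability as $\sigma\to\infty$. Project each coordinate sequence onto the span of the sequences $\cos t\omega_r$ and $\sin t\omega_r$. This preserves convergence, and the vectors $\hat a_t$ now span at most $u_0=\min(u,2n)$ dimensions.

Let $S$ be the $(T-1)\times m$ matrix with entries $\mathbf 1[x_k^\top\hat a_t>0]-\mathbf 1[x_k^\top\hat a_0>0]$. Regard $X$ as an $m\times u$ matrix, and let $\hat D$ have rows $\hat D_{0,t}$. Put $k_0=\lceil T/4\rceil$ and $\tau=2d_i\epsilon$. Define an event on the pair $(X,\mathcal O_{\rm DFL})$ by

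$$\mathcal E=\{\operatorname{rank}S\ge k_0,\ \text{ all entries of }\hat D-SX\text{ lie in }[-\tau,\tau]\}.$$

Passing from sign vectors to their differences lowers the rank by at most one. So Lemma 3, Proposition 1 and (2) give $\liminf_{\sigma\to\infty}\Pr[\mathcal E]\ge\frac23$.

Now draw $X$ independently of the view, and fix the view. By Sauer's lemma for half-spaces, a column of $S$ takes at most $(T+1)^{u_0}$ values. There are thus at most $(m(T+1)^{u_0})^{k_0}$ ways to choose $k_0$ column indices and linearly independent values for those columns.

For each choice, some $k_0$ rows of these columns form an integer matrix with determinant of modulus at least one. Given the other samples, $\mathcal E$ then confines the chosen samples to a set of volume at most $(2\tau)^{k_0u}$. Their density is at most $(2\pi)^{-k_0u/2}$. Hence the probability of $\mathcal E$ under the product law is at most

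$$q_0=\big(m(T+1)^{u_0}\tau^u\big)^{k_0}.$$

Data processing for relative entropy gives $I(X;\mathcal O_{\rm DFL})\ge\Pr[\mathcal E]\log(1/q_0)-1$. This proves the stated bound if $q_0<1$, and the bound is trivial otherwise.

For the last claim, choose an irrational $\omega_r$, and let $\langle\cdot\rangle$ denote the distance to $\mathbb Z$. Then

$$1-\kappa(q)^2\ge\mu_r(1-|\cos q\omega_r|)\ge2\mu_r\langle q\omega_r/\pi\rangle^2 .$$

Let $T$ be the denominator of a continued fraction convergent of $\omega_r/\pi$. The points $q\omega_r/\pi$, for $0\le q<T$, are then $1/(2T)$-separated modulo one. Therefore

$$\sum_{q=1}^{T-1}\langle q\omega_r/\pi\rangle^{-1}\le4T(1+\ln T),$$

which gives $\Lambda_T\le C\log T$. ∎
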